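# Confidence Sets for Bubble Dates That Fall Between Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the emergence, collapse, and recovery dates of a mildly explosive bubble when a series of length $T$, driven by i.i.d. shocks with finite fourth moment, is recorded only every $h=o(T)$ periods. If $h\ge2$ is fixed and the collapse falls between two observations, the recommended tests of Kurozumi and Skrobotov (2025) asymptotically reject every permissible emergence and collapse date. Nevertheless, the dates can often be located much more finely than $h$. For an explosive root $1+a/T^\alpha$, we construct a confidence set for the emergence date with length $O_p(T^{2\alpha-1}+h^{1/2}T^{\alpha-1/2})$. One critical value is asymptotically valid for all $h$, with normality required only when $\alpha=1/2$ and $h$ does not diverge. Under normal shocks, we show that this order cannot be improved, and we find the sharp threshold on $h$ for recovering the collapse date exactly. If the collapse stops well before it has undone the bubble, five observations around the peak and at the end of the sample determine both the collapse and recovery dates, with probability approaching one.

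## 1 Introduction

Following Phillips, Wu, and Yu (2011) and Phillips, Shi, and Yu (2015), a bubble is commonly modeled as a mildly explosive episode in a series that is otherwise a random walk. Least squares estimators of its dates have been analyzed by Harvey et al. (2017), Pang et al. (2018, 2021), Kurozumi and Skrobotov (2023), and Kejriwal et al. (2025). Kurozumi and Skrobotov (2025) (hereafter KS) obtained confidence sets for the emergence, collapse, and recovery dates by inverting tests for the location of each break.

In these studies, the regimes change on observation dates. A market that trades daily, however, need not turn on the day when a monthly series is recorded. One feature of the KS tests suggests that this need not limit what can be learned. Their leading statistic for the emergence date takes a later value of the bubble, discounts it back to the candidate date, and checks the size of the result. This calculation makes sense whether or not the series was observed on that date. We therefore ask how precisely a bubble can be dated between observations.

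In this article, the KS model holds at the underlying frequency, the shocks are i.i.d. with finite fourth moment, and only every $h$th value is seen, where $h=o(T)$. All lower bounds assume normal shocks. We first show that the problem cannot be ignored: for fixed $h\ge2$, a collapse between two observations asymptotically empties the recommended KS sets for the emergence and collapse dates. We then answer the question for each date.

- **Emergence.** With explosive root $1+a/T^\alpha$, the shortest valid confidence set has length of order $T^{2\alpha-1}+h^{1/2}T^{\alpha-1/2}$ in the least favorable case, and it reduces to the true date when this quantity vanishes. We attain this order with the single critical value $2\log(2/\delta)$ for confidence level $1-\delta$ (assuming normality if $\alpha=1/2$ and $h$ does not diverge). When the second term dominates and diverges, we also find the optimal constant for dates well inside a sampling interval.
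- **Collapse.** Let the collapsing root be $1-b/T^\beta$, and let $D$ be the time that the collapse needs to undo the bubble. The threshold for recovering the exact date is $h=D/2$ if $\alpha-\beta\le2/3$, and $h=D$ if $\alpha-\beta>2/3$.
- **Recovery.** If the ratio of the duration of the collapse to $D$ has a limit below one, the exact date can be recovered. If the limit exceeds one, no estimator has error $o_p(h)$.

For example, when $\alpha=1/4$ and $\beta=1/2$, all three dates are recovered exactly from data with gaps of length $T^{0.4}$.

The closest earlier work on breaks between observations is Chambers and Taylor (2020). They derived the exact discrete form of a continuous time autoregression with a break, and found that the usual models need only a minor modification when the break is not on an observation date. For a mildly explosive bubble, this modification turns out to govern inference. Pavlidis et al. (2019) examined by simulation how aggregation affects bubble detection. Our confidence set belongs to the likelihood ratio tradition of Siegmund (1988), Hansen (2000), and Eo and Morley (2015), and our rates extend those obtained for $h=1$ by Pang et al. (2018) and Kurozumi and Skrobotov (2023). We are not aware of earlier confidence sets or lower bounds for bubble dates between observations.

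Section 2 sets out the model. Section 3 treats the existing confidence sets and then the three dates in turn. Section 4 concludes, and the appendix contains the proofs.

## 2 Model and Assumptions

For $t=1,\dots,T$, let

$$
y_t=\phi_ty_{t-1}+\varepsilon_t,\qquad
\phi_t=\begin{cases}1,&t\le T_e,\\ \phi_a,&T_e<t\le T_c,\\ \phi_b,&T_c<t\le T_r,\\ 1,&T_r<t,\end{cases}\tag{1}
$$

where $y_0=o(T^{1/2})$ is nonrandom. We observe only

$$x_i:=y_{ih},\qquad i=0,1,\dots,n:=\lfloor T/h\rfloor,$$

where the integer $h\ge1$ may depend on $T$. We call the periods $(i-1)h+1,\dots,ih$ *cell* $i$, and the multiples of $h$ the *grid*. The dates $T_e,T_c,T_r$ are integers that need not lie on the grid.

**Assumption 1.** $\{\varepsilon_t\}$ is i.i.d. with mean zero, variance $\sigma^2>0$, and finite fourth moment.

**Assumption 2.** $T_j/T\to\lambda_j$ for $j=e,c,r$, where $0<\lambda_e<\lambda_c<\lambda_r<1$. Moreover, $T^\alpha(\phi_a-1)\to a>0$ and $T^\beta(1-\phi_b)\to b>0$, where $\alpha,\beta\in(0,1)$.

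**Assumption 3.** $n\to\infty$.

Fix the constants in Assumption 2, and call a sequence $(T_e,T_c,T_r,\phi_a,\phi_b)$ *admissible* if it satisfies that assumption. The positions of the breaks within their cells are then unrestricted. A confidence set is *valid* if its limiting coverage is at least $1-\delta$ along every admissible sequence. A date is *exactly datable* if some estimator equals it with probability approaching one (w.p.a.1) along every admissible sequence. Our procedures do not use $\sigma$ or the constants in Assumption 2, whereas the lower bounds also apply to procedures that do.

We write

$$\theta_a:=\log\phi_a,\qquad\theta_b:=-\log\phi_b,\qquad G:=(T_c-T_e)\theta_a,\qquad D:=G/\theta_b .$$

Thus $G\asymp T^{1-\alpha}$ is the logarithmic height of the bubble, and $D\asymp T^{1-\alpha+\beta}$ is the time needed to undo it.

## 3 Construction of the Confidence Sets

Our procedures start from the largest observation. Define

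$$
p:=\arg\max_i|x_i|,\qquad
\hat\theta_a:=\frac1h\log\left|\frac{x_{p-1}}{x_{p-2}}\right|,\qquad
\hat\theta_b:=\frac1h\log\left|\frac{x_{p+1}}{x_{p+2}}\right|.\tag{2}
$$

A procedure may be defined arbitrarily on the event where its formula is undefined.

### 3.1 The Existing Confidence Sets with Sampled Data

If all three dates lie on the grid, $\{x_i\}$ again has the form (1), so it is natural to apply the KS tests to it. Let $k_e,k_c,k_r$ be $T_e/h,T_c/h,T_r/h$, each rounded either up or down. Let $\check\phi_a$ and $\check\phi_b$ be the OLS estimators in the resulting regimes, put $\check\rho_a:=\check\phi_a-1$, and let $\check\sigma^2$ be the residual variance over the full sample. The recommended $\mathrm{LE}^e$ and $\mathrm{LE}^c$ tests of KS have the components

$$
\mathrm{LR}^e_{b,12}(k)=\frac{\min_l\big(x_l^2-\check\rho_a\sum_{i=k+1}^lx_{i-1}^2\big)}{n\check\phi_a^{2(l^*-k)}\check\sigma^2/2},
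$$

$$
\mathrm{LR}^c_{a,21}(k)=\frac{\min_l\sum_{i=l+1}^k\big(2x_{i-1}\Delta x_i+(2-\check\phi_a-\check\phi_b)x_{i-1}^2\big)}{n(\check\phi_a-\check\phi_b)\check\phi_a^{2(k-k_e)}\check\sigma^2/(2\check\rho_a)} .
$$

In the first statistic, $k+\lfloor\epsilon k_c\rfloor\le l\le k_c$, where $\epsilon>0$ is the trimming parameter, and $l^*$ is the minimizer. In the second, $l\le k-\lfloor\epsilon(k_r-k_e)\rfloor$. Permissible dates $k$ are at least a fraction $\epsilon$ away from the ends of the relevant subsample. The two tests reject $k$ when these statistics fall below $(k/n)\chi^2_{1,\delta/2}$ and $(k_e/n)\chi^2_{1,\delta/2}$, respectively.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $h\ge2$ is fixed, and $T_c$ is not on the grid. Then, w.p.a.1, $n\check\sigma^2\ge\theta_a^2y_{T_c}^2/5$, the $\mathrm{LE}^e$ test rejects every permissible emergence date, and the $\mathrm{LE}^c$ test rejects every permissible collapse date.*

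The failure occurs even though the procedure is given the true dates up to rounding. The cell containing the collapse has an autoregressive coefficient that belongs to neither regime, and its regressor is exponentially large. Kejriwal et al. (2025) found a related outlier effect in a model with an instantaneous collapse, and removed it by omitting one residual. In our setting, the observations that straddle a break carry its position within the cell, and we make use of them.

### 3.2 Confidence Set for the Emergence Date

#### 3.2.1 Confidence Set Based on the LR Test

Let $m:=p-1$, and consider every underlying date $k\in\{0,1,\dots,mh\}$ as a candidate. If $T_e=k$, cell $i\le m$ contains $d_i(k):=\min\{h,(ih-k)^+\}$ explosive periods. We discount $x_i$ over those periods and standardize:

$$
z_i(k):=\frac{\phi_a^{-d_i(k)}x_i-x_{i-1}}{\sqrt{v(d_i(k))}},\qquad
v(d):=h-d+\sum_{j=1}^d\phi_a^{-2j}.\tag{3}
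$$

At $k=T_e$, the residuals of the cells that end by $T_c$ are independent, with mean zero and variance $\sigma^2$. Let $\hat Q(k)$ be $\sum_{i=1}^mz_i(k)^2$ with $\phi_a$ replaced by $\exp(\hat\theta_a)$, and define

$$
\hat\sigma^2:=\frac{\min_k\hat Q(k)}m,\qquad
\mathrm{LR}(k):=\frac{\hat Q(k)-\min_{k'}\hat Q(k')}{\hat\sigma^2},\qquad
\mathcal C(c):=\{k:\mathrm{LR}(k)\le c\}.
$$

The length $|\mathcal C(c)|$ is the number of dates in the set. It is described by

$$
r_T:=\max\left\{\frac1{T\theta_a^2},\ \frac{\sqrt{h/T}}{\theta_a}\right\}\asymp T^{2\alpha-1}+h^{1/2}T^{\alpha-1/2},\qquad
s_T:=\frac{\sigma\sqrt{v(d_e)}}{\theta_a|y_{T_e}|},
$$

where $d_e:=h-(T_e\bmod h)$. The quantity $s_T$ is the noise in the cell of the break divided by the initial growth of the bubble per period. Let $\operatorname{dist}(k)$ denote the distance from $k$ to the grid.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $c>0$. If $\alpha=1/2$ and $h\not\to\infty$, suppose also that the shocks are normal.*

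*(i) $\liminf P(T_e\in\mathcal C(c))\ge1-2e^{-c/2}$.*

*(ii) $\max_{k\in\mathcal C(c)}|k-T_e|=O_p(r_T)$. If $h=o(T^{1-2\alpha})$, then $\mathcal C(c)=\{T_e\}$ w.p.a.1.*

*(iii) If $h=o(T^{2\alpha-1})$, then $P(T_e\in\mathcal C(c))\to(1-e^{-c/2})^2$.*

*(iv) If $\operatorname{dist}(T_e)/r_T\to\infty$, then $\liminf P(T_e\in\mathcal C(c))\ge P(\chi_1^2\le c)$. If in addition $r_T\to\infty$ and $\liminf\operatorname{dist}(T_e)/h>0$, then*

$$P(T_e\in\mathcal C(c))\to P(\chi^2_1\le c),\qquad|\mathcal C(c)|/s_T\xrightarrow{p}2\sqrt c .$$

By (i), $\mathcal C(2\log(2/\delta))$ is valid. By (iii), its coverage can be as low as $1-\delta+\delta^2/4$, so this critical value is nearly the smallest that works in all cases.

As $h$ grows, the null distribution moves from the law of Siegmund (1988) and Hansen (2000) in (iii) to the chi-square law in (iv). In between, it depends on $y_{T_e}$ and on the position of the break within its cell. The usual maximal inequality does not apply directly, because the likelihood ratio is not a martingale in $k$ within a cell. Lemma 2 in the appendix shows that its bound remains true.

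The two critical values can be combined. Let $\hat r_T$ be $r_T$ evaluated at $\hat\theta_a$, and let $z:=\Phi^{-1}(1-\delta/2)$. Define $\mathcal C^*:=\{k:\mathrm{LR}(k)\le c(k)\}$, where $c(k)=z^2$ if $\operatorname{dist}(k)>\hat r_T\log T$ and $c(k)=2\log(2/\delta)$ otherwise.

**Corollary 1.** *Under the assumptions of Theorem 2, $\mathcal C^*$ is valid and satisfies (ii). If $hT^{1-2\alpha}/(\log T)^2\to\infty$, $r_T\to\infty$, and $\liminf\operatorname{dist}(T_e)/h>0$, then $|\mathcal C^*|/s_T\xrightarrow{p}2z$.*

**Remark 1.** Consider the $\mathrm{LE}^e$ set of KS computed from all $T$ observations. For $k=T_e-o(T^\alpha)$, the expansions in their appendix give

$$\mathrm{LR}^e_{b,12}(k)=\phi_a^{2(k-T_e)}\frac{y_{T_e}^2}{T\sigma^2}(1+o_p(1)),$$

which has the same limit as under the null. The other component of the test is computed from random walk data and also keeps its null limit. Each such date is therefore accepted with limiting probability at least $1-\delta$, and the length of their set is not $o_p(T^\alpha)$. In contrast, $r_T\asymp T^{2\alpha-1}+T^\alpha n^{-1/2}=o(T^\alpha)$, however slowly the number of observations $n$ diverges.

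#### 3.2.2 Lower Bounds for the Length

We next show that neither the order nor the constant can be improved.

**Theorem 3.** *Suppose Assumptions 1–3 hold with normal shocks, and let $\mathcal C$ be any valid confidence set for $T_e$.*

*(i) For every $\eta>0$, there are $\gamma>0$ and an admissible sequence along which*

$$\liminf P(|\mathcal C|\ge\gamma r_T)\ge1-2\delta-\eta .$$

*Moreover, $T_e$ is exactly datable if and only if $h=o(T^{1-2\alpha})$.*

*(ii) Suppose $hT^{1-2\alpha}\to\infty$ and $r_T\to\infty$. For every $u\in(0,1)$, there is an admissible sequence with $(T_e\bmod h)/h\to u$ along which*

$$\liminf E\big[\min\{|\mathcal C|/s_T,\ K\}\big]\ge2z,\qquad K:=2z+\delta/\Phi'(z).$$

Skipping observations thus costs nothing in order until $h$ reaches $T^{2\alpha-1}$. Beyond that point, the attainable precision deteriorates only as $\sqrt h$.

### 3.3 Inference on the Collapse Date

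Near the peak, $\log|y_t|$ is exponentially close to a pair of straight lines. We estimate their intersection, as in the segmented regression of Hudson (1966). For a slope $\vartheta$, let

$$
\tau(\vartheta):=ph+\frac{\log|x_{p+1}/x_{p-1}|+(\vartheta-\hat\theta_a)h}{\hat\theta_a+\vartheta},\tag{4}
$$

and let $\hat T_c$ be the integer nearest to $\tau(\hat\theta_b)$. This estimator needs two observations from the collapse before the bubble has disappeared into the noise.

If only one such observation is available, the slope can instead be inferred from the variance of the series after the bubble has disappeared. With $N:=\lfloor n/\log T\rfloor$, put

$$
R:=\frac{\sum_{i=1}^N(\Delta x_i)^2}{h\sum_{i=p+N+1}^{p+2N}x_i^2},\qquad\tilde\theta_b:=-\frac12\log(1-R),
$$

and let $\tilde T_c$ be the integer nearest to $\tau(\tilde\theta_b)$.

**Theorem 4.** *Suppose Assumptions 1–3 hold and $h/D\to\omega\in[0,\infty]$.*

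*(i) If $\omega<1/2$, which is always the case when $\alpha\le\beta$, then $\hat T_c=T_c$ w.p.a.1.*

*(ii) If $\alpha-\beta>2/3$ and $0<\omega<1$, then $\tilde T_c=T_c$ w.p.a.1.*

*(iii) Suppose the shocks are normal. If $\alpha-\beta\le2/3$ and $\omega>1/2$, then $T_c$ is not exactly datable. If $\omega>1$, then no estimator has error $o_p(h)$ along every admissible sequence.*

In cases (i) and (ii), a single date is a confidence set with limiting coverage one. The interval $[(p-1)h,(p+1)h]$ always contains $T_c$ w.p.a.1 (Lemma 1), so it has the optimal order when $\omega>1$.

The exponent $2/3$ arises as follows. The variance determines $\theta_b$ with relative error of order $n^{-1/2}$. Extrapolation across one cell turns this into a dating error of order $hn^{-1/2}=(h^3/T)^{1/2}$. For $h\asymp D$, this error vanishes exactly when $\alpha-\beta>2/3$.

### 3.4 Inference on the Recovery Date

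Let $\psi:=\lim(T_r-T_c)/D$. Then $\psi=0$ if $\alpha<\beta$, $\psi=\infty$ if $\alpha>\beta$, and $\psi=b(\lambda_r-\lambda_c)/\{a(\lambda_c-\lambda_e)\}$ if $\alpha=\beta$. When $\psi<1$, the final level of the series records how long the collapse lasted. Let $\hat T_r$ be the integer nearest to

$$(p+1)h+\frac{\log|x_{p+1}/x_n|}{\hat\theta_b}.\tag{5}$$

**Theorem 5.** *Suppose Assumptions 1–3 hold.*

*(i) If $\psi<1$, then $(\hat T_c,\hat T_r)=(T_c,T_r)$ w.p.a.1. This remains true if Assumption 3 is replaced by*

$$\limsup 3h/T<\min\{\lambda_c-\lambda_e,\ \lambda_r-\lambda_c,\ 1-\lambda_r\}.\tag{6}$$

*(ii) If $\psi>1$ and the shocks are normal, then no estimator of $T_r$ has error $o_p(h)$ along every admissible sequence.*

Once $p$ has been located, the estimators in (i) use only $x_{p-2},x_{p-1},x_{p+1},x_{p+2}$, and $x_n$. Condition (6) allows the total number of observations to stay fixed as $T$ grows.

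## 4 Concluding Remarks

A collapse between observations can invalidate confidence sets that place all breaks on the grid. When the position of each break within its cell is treated as a parameter, the same data can identify periods that were never observed. We have given the optimal precision for the emergence date, and thresholds for exact dating of all three breaks.

The results are asymptotic, and we report no simulations. They rely on the exponential height that the mildly explosive model gives to the bubble, so exact dating should not be expected for a small bubble. We have not treated the values of $\omega$ and $\psi$ that lie exactly at the thresholds, nor constructed a confidence set for $T_r$ when $\psi>1$. Time-averaged data and time-varying volatility also require separate analysis.

## Appendix

All our procedures are scale invariant, so we set $\sigma=1$. We write $C$ for a generic positive constant and $W$ for a standard Brownian motion. A term is *exponentially small*, written $o_e$, if it is $O_p(\exp(-T^\gamma))$ for some $\gamma>0$. We pass to subsequences whenever convenient.

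Put $L(t):=\sum_{s\le t}\log\phi_s$, so that $L(T_c)=G$, and let $Y:=e^{-G}y_{T_c}$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, together with Assumption 3 or (6).*

*(a) $Y/\sqrt T\Rightarrow W(\lambda_e)$ and $\max_t|y_t-e^{L(t)}Y|=O_p(T)$. Hence, for each $\gamma>0$,*

$$\log|y_t|=\log|Y|+L(t)+o_e\quad\text{uniformly over }\{t:L(t)\ge\gamma G\}.\tag{A.1}$$

*(b) Let $t_0:=h\lfloor T_c/h\rfloor$. Then, w.p.a.1, $ph\in\{t_0,t_0+h\}$ and $ph-T_c\le h\theta_a/\theta_b$. In particular, $(p-1)h\le T_c<(p+1)h$ w.p.a.1, and $\hat\theta_a=\theta_a+o_e$.*

**Proof.** (a) We have $Y=y_{T_e}+\sum_{j=1}^{T_c-T_e}\phi_a^{-j}\varepsilon_{T_e+j}$, and the sum is $O_p(\theta_a^{-1/2})=o_p(\sqrt T)$. This gives the weak limit. For $t\ge T_e$, solve (1) backward or forward from $T_c$. Then $y_t-e^{L(t)}Y$ is a linear combination of shocks with coefficients at most one in absolute value, so it is bounded by $\sum_s|\varepsilon_s|=O_p(T)$. For $t<T_e$, both $y_t$ and $Y$ are uniformly $O_p(\sqrt T)$.

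(b) Since $\liminf L(t_0)/G>0$, part (a) shows that $L(ph)\ge\max_iL(ih)-o_e$. At grid points before $t_0$ we have $L\le L(t_0)-\theta_a$, and at grid points after $t_0+h$ we have $L\le L(t_0+h)-\theta_b$. These points are therefore excluded. If $ph=t_0+h$, then $L(ph)\ge L(t_0)-o_e$ gives

$$\theta_b(ph-T_c)\le\theta_a(T_c-t_0)+o_e\le\theta_ah\quad\text{w.p.a.1}.$$

The last claim follows from (A.1). ∎

By (b), we may treat $p$ as nonrandom, considering its two possible values separately.

**Proof of Theorem 1.** Write $x_i=A_ix_{i-1}+\eta_i$, where $A_i$ is the product of the $\phi_t$ over cell $i$ and $\max_i|\eta_i|=O_p(T)$. Let $i=\lceil T_c/h\rceil$ and $j=T_c-(i-1)h\in\{1,\dots,h-1\}$. Then

$$\log A_{i-1}=h\theta_a,\qquad\log A_i=j\theta_a-(h-j)\theta_b,\qquad\log A_{i+1}=-h\theta_b .$$

Thus $A_i$ differs from both neighbors by at least $\theta_a(1+o(1))$. However $T_c/h$ is rounded, cell $i$ shares its fitted coefficient with one neighbor. By (A.1), both regressors equal $y_{T_c}(1+o_p(1))$. One of the two residuals is therefore at least $\theta_a|y_{T_c}|(1/2+o_p(1))$ in absolute value, which proves the bound on $\check\sigma^2$.

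Up to $o_e$, $\check\phi_a$ is an average of the $A_i$ with weights proportional to $x_{i-1}^2$. Only the two end cells can have $A_i\ne\phi_a^h$. They have $A_i=1+o(1)$ and, by Lemma 1(a), weight $O_p(\theta_a)$. Hence $\check\phi_a=\phi_a^h+o_p(\theta_a)$, and likewise $\check\phi_b=\phi_b^h+o_p(\theta_b)$.

Since $\max_i|x_i|=O_p(|y_{T_c}|)$, the numerators of both statistics are $O_p(ny_{T_c}^2)$ uniformly in $k$. Because of the trimming, $l^*-k$ and $k-k_e$ are at least a fixed fraction of $n$. Also $(\check\phi_a-\check\phi_b)/\check\rho_a\ge1$ w.p.a.1. Both denominators therefore exceed $\theta_a^2y_{T_c}^2e^{\gamma G}/10$ w.p.a.1 for some $\gamma>0$. The statistics are thus uniformly $o_e$, whereas the critical values are at least $\chi^2_{1,\delta/2}/n$. ∎

The next lemma extends Ville's maximal inequality to a path that moves continuously along one coordinate at a time.

**Lemma 2.** *Let $Z_1,\dots,Z_J$ be i.i.d. $N(0,1)$, let $e_1,\dots,e_J>0$ be constants, and put*

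$$M:=\max_{j\le J}\ \max_{0\le u\le e_j}\Big\{\sum_{i<j}(e_iZ_i-e_i^2/2)+uZ_j-u^2/2\Big\}.$$

*Then $P(M>x)\le e^{-x}$ for all real $x$.*

**Proof.** We use induction on $J$, with $M=0$ for $J=0$. Only $x>0$ needs proof. Let $A$ be the event that the term $j=1$ exceeds $x$. With $u^*:=\min\{e_1,\sqrt{2x}\}$, this event is the half-line $\{u^*Z_1-u^{*2}/2>x\}$. Hence

$$P(A)\le e^{-x}E\big[e^{u^*Z_1-u^{*2}/2};A\big]\le e^{-x}E\big[e^{e_1Z_1-e_1^2/2};A\big].$$

The second inequality holds because the two expectations are the probabilities of a right half-line under normal laws with means $u^*\le e_1$. Conditioning on $Z_1$ and using the induction hypothesis gives

$$P(M>x,\ A^c)\le e^{-x}E\big[e^{e_1Z_1-e_1^2/2};A^c\big].$$

The two bounds sum to $e^{-x}$. ∎

**Proof of Theorem 2.** Write $\theta=\theta_a$, $\phi=\phi_a$, $r=r_T$, and $g:=hT\theta^2$. Then $r=h\max\{g^{-1},g^{-1/2}\}$ and $\theta r\to0$. Put $d_i:=d_i(T_e)$ and $z_i:=z_i(T_e)$. The $z_i$, $i\le m$, are independent, with mean zero, variance one, and bounded fourth moments. Directly from (3),

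$$\phi^{-2}v(d)\le v(d+1)\le v(d),\qquad v(0)=h,\qquad v(d)\ge\phi^{-2}.\tag{A.2}$$

*Step 1: Removing the estimation error.* Let $k^*:=T_e+\lfloor(T_c-T_e)/4\rfloor$, and define

$$\Delta(k):=\sum_{i\le m}\big(z_i(k)^2-z_i^2\big).$$

For $k\le k^*$, only the cells $i\le\lceil k^*/h\rceil$ contribute to $\Delta(k)$ and to $\hat Q(k)-\hat Q(T_e)$. By Lemma 1, $|x_i|\le e^{G/4+o_p(G)}$ on these cells, and $|\hat\theta_a-\theta|\le e^{-G+o_p(G)}$. Both $z_i(k)$ and its derivative in $\theta$ are bounded by $Ch(|x_i|+|x_{i-1}|)$. Therefore

$$\max_{k\le k^*}\big|\hat Q(k)-\hat Q(T_e)-\Delta(k)\big|=o_e .\tag{A.3}$$

Next consider $\hat Q(T_e)$. On the same cells, the estimated residuals equal $z_i+o_e$. On the later cells $d_i=h$, and w.p.a.1 $e^{-h\hat\theta_a}=x_{m-1}/x_m$, so that

$$e^{-h\hat\theta_a}x_i-x_{i-1}=\sqrt{v(h)}\,(z_i-z_mx_i/x_m).$$

The estimate of $v(h)$ is $v(h)(1+o_e)$. By (A.1), the sum of $(x_i/x_m)^2$ over these cells is $O_p(1+1/(\theta h))=o_p(n)$. The law of large numbers now gives

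$$\hat Q(T_e)/m\xrightarrow{p}1.\tag{A.4}$$

For $k>k^*$, the cell $j=\lfloor k^*/h\rfloor$ has $d_j(k)=0$. Thus $\hat Q(k)\ge(\Delta x_j)^2/h$, which is exponentially large by Lemma 1(a). Such dates can be ignored, and we take $k\le k^*$ from now on.

*Step 2: Localization.* We show that, for every $c'>0$,

$$\lim_{M\to\infty}\limsup_{T\to\infty}P\Big(\min_{|k-T_e|>Mr}\Delta(k)\le c'\Big)=0.\tag{A.5}$$

Let $i_0:=\lfloor T_e/h\rfloor+1$, $\ell_i:=|d_i-d_i(k)|$, and $I(k):=\{i:\ell_i>0\}$. Then $I(k)$ is a block of consecutive cells with one end at $i_0-1$ or $i_0$. Its interior cells have $\ell_i=h$, and $\sum_i\ell_i=|k-T_e|$. With $\kappa_i:=\phi^{d_i-d_i(k)}-1$, we have

$$
\sqrt{v(d_i(k))}\,z_i(k)=\sqrt{v(d_i)}\,z_i+\kappa_i\phi^{-d_i}x_i=(1+\kappa_i)\sqrt{v(d_i)}\,z_i+\kappa_ix_{i-1}.\tag{A.6}
$$

The Hájek–Rényi inequality, applied to $z_i^2-1$ on each side of $i_0$, gives

$$\max_{k\ne T_e}|I(k)|^{-1}\sum_{i\in I(k)}z_i^2=O_p(1).\tag{A.7}$$

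For $\eta\in(0,\lambda_e)$, let $E_\eta$ be the event that

$$\phi^{-(t-T_e)^+}|y_t|\ge\eta\sqrt T\quad\text{for all }T_e-\eta T\le t\le T_c .$$

By Donsker's theorem and Kolmogorov's inequality, $\lim_{\eta\to0}\liminf_TP(E_\eta)=1$. We may thus work on $E_\eta$. There are two cases.

Suppose first that $g\to\infty$, so that $r^2=h/(T\theta^2)$. The first form in (A.6) and $v\le h$ give

$$\Delta(k)\ge\sum_{i\in I(k)}\Big\{\frac{(\kappa_i\phi^{-d_i}x_i)^2}{2h}-2z_i^2\Big\}.$$

Since $|\kappa_i|\ge\min\{\theta\ell_i,1\}/2$, the first term in braces is at least $(\eta^2/8)\min\{\ell_i^2/r^2,n\}$ whenever $ih\ge T_e-\eta T$.

If $|I(k)|\le2$ and $|k-T_e|>Mr$, then some $\ell_i>Mr/2$. By (A.7),

$$\Delta(k)\ge(\eta^2/8)\min\{M^2/4,n\}-O_p(1).$$

If $|I(k)|\ge3$, the number of interior cells with $ih\ge T_e-\eta T$ is at least $\min\{|I(k)|-2,\eta n-2\}$, which is at least $\eta|I(k)|/3$ for large $T$. Hence

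$$\Delta(k)\ge|I(k)|\big\{(\eta^3/24)\min\{g,n\}-O_p(1)\big\}.$$

The $O_p(1)$ terms do not depend on $k$ or $M$, so (A.5) follows.

Suppose next that $g$ is bounded, so that $\theta h=g/(T\theta)\to0$. Fix one side of $i_0$. Summing over the $j$ cells nearest to $i_0$ on that side, excluding $i_0$ itself, put

$$S_j:=\sum x_{i-1}z_i,\qquad H_j:=\sum x_{i-1}^2,\qquad a_j:=\sum\phi^{2((i-1)h-T_e)^+}.$$

For large $T$ we have $j\le a_j$ and $a_{j+1}\le3a_j$. On $E_\eta$ we also have $H_j\ge\eta^3Ta_j/2$, because on the left at least $\min\{j,\eta n-2\}\ge\eta j/2$ of the regressors are dated after $T_e-\eta T$.

Let the far end of $I(k)$ be the $(j+1)$th cell from $i_0$, where $j\ge1$. We square the second form in (A.6) and use $v(d_i(k))\le h$ and $(1+\kappa_i)^2v(d_i)/h\ge1-4\theta h$. The coefficient on $x_{i-1}z_i$ is at most $C\theta\sqrt h$ in absolute value, and it is the same in the first $j$ cells. Therefore

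$$\Delta(k)\ge\frac{\theta^2h}4H_j-C\theta\sqrt h\,(|S_j|+|S_{j+1}|)-4\theta h\sum_{i\in I(k)}z_i^2-z_{i_0}^2 .\tag{A.8}$$

Since $Ex_{i-1}^2\le CT\phi^{2((i-1)h-T_e)^+}$, Doob's inequality gives $E\max_{j:a_j\le u}S_j^2\le CTu$. On the left, this uses the fact that $S_j$ is a difference of two values of a forward martingale. Summing over dyadic values of $u$ yields

$$P\big(|S_j|>\xi a_j\text{ for some }j\text{ with }a_j\ge J\big)\le\frac{CT}{\xi^2J}.$$

Take $J=M/(2g)$, and take $\xi$ to be a sufficiently small multiple of $\eta^3\theta\sqrt h\,T$. The probability is then at most $C/(\eta^6M)$.

If $|k-T_e|>Mr$, then $j+2\ge M/g$, so $a_j\ge J$ for large $M$. The first term in (A.8) is at least $\eta^3ga_j/8$. Outside the exceptional event, the second is at most $\eta^3ga_j/32$ in absolute value. By (A.7), the third is $o_p(1)ga_j$. Thus $\Delta(k)\ge\eta^3M/32-z_{i_0}^2$ on $E_\eta$, outside an event of probability $C/(\eta^6M)+o(1)$. This proves (A.5).

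*Step 3: Local behavior.* Fix $M$, and consider the window $|k-T_e|\le Mr$. Let $\mathcal J$ be the union of the blocks $I(k)$ over the window, and let $y^*$ be the value of the series at time $h\lfloor(T_e-Mr)/h\rfloor$. Then $y^*$ is independent of $(z_i)_{i\in\mathcal J}$, and $y^*/\sqrt T\Rightarrow\zeta:=W(\lambda_e)$.

Since $h+r=o(T)$ and $\theta r\to0$, we have $E\max_{i\in\mathcal J}(x_{i-1}-y^*)^2=o(T)$. By (A.2), $v(d_i(k))/v(d_i)=1+O(\theta\ell_i)$. Also $\kappa_i=\operatorname{sign}(k-T_e)\theta\ell_i(1+o(1))$. There are again two cases.

Suppose first that $g$ is bounded away from zero, so that $|\mathcal J|$ is bounded. By (A.6), uniformly over the window,

$$z_i(k)=(1+o(1))z_i+(1+o_p(1))w_i(k),\qquad w_i(k):=\operatorname{sign}(k-T_e)\frac{\theta y^*\ell_i}{\sqrt{v(d_i)}}.$$

Write $\mathbf z$, $\mathbf z(k)$, and $\mathbf w(k)$ for the corresponding vectors indexed by $\mathcal J$. Since $\|\mathbf w(k)\|\le\|\mathbf z+\mathbf w(k)\|+\|\mathbf z\|$, we obtain

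$$\|\mathbf z(k)\|=(1+o_p(1))\|\mathbf z+\mathbf w(k)\|+o_p(1)\tag{A.9}$$

uniformly. Consequently, with $k$ restricted to the window,

$$-\min_k\Delta(k)=\|\mathbf z\|^2-\min_k\|\mathbf z+\mathbf w(k)\|^2+o_p(1).\tag{A.10}$$

As $k$ moves away from $T_e$ in either direction, $\mathbf w(k)$ moves along one coordinate at a time and uses each coordinate once. The lengths of these segments are determined by $y^*$. If $\mathbf z$ is normal, we condition on $y^*$ and apply Lemma 2 in each direction. The main term in (A.10) then exceeds $c$ with probability at most $2e^{-c/2}$.

If $h\to\infty$, then $v(d_i)\ge v(h)\to\infty$, so $\mathbf z$ is asymptotically standard normal by Lyapunov's theorem. The maps $\mathbf z\mapsto\|\mathbf z\|^2-\inf_{\mathbf w\in\Gamma}\|\mathbf z+\mathbf w\|^2$, indexed by sets $\Gamma\ni0$, are equicontinuous on bounded sets. The same bound therefore holds in the limit.

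If $h$ is bounded, the present case forces $\alpha\le1/2$. For $\alpha=1/2$, the shocks are normal by assumption. For $\alpha<1/2$, we have $r\to0$, and the window eventually contains only $T_e$.

Suppose next that $g\to0$. Then $r=1/(T\theta^2)$ and $|\mathcal J|=O(1/g)$. We square the second form in (A.6) and sum over $I(k)$. Uniformly over the window:

- The terms in $z_i^2$ contribute $O_p(\theta h/g)=o_p(1)$ to $\Delta(k)$.
- The terms in $x_{i-1}^2$ contribute $\theta^2y^{*2}|k-T_e|+o_p(1)$.
- The cross terms of the two end cells are $O_p(g^{1/2}\max_{i\in\mathcal J}|z_i|)=O_p(g^{1/4})$.
- The other cross terms have the common coefficient $\pm2\theta\sqrt h(1+o(1))$. By Doob's inequality, replacing $x_{i-1}$ by $y^*$ in them causes an error whose second moment is $\theta^2hg^{-1}o(T)=o(1)$.

The functional central limit theorem for the array $\{z_i\}$ now gives

$$\Delta(T_e+\lfloor ur\rfloor)\Rightarrow\zeta^2|u|-2\zeta W^*(u)\quad\text{on }[-M,M],\tag{A.11}$$

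where $W^*$ is a two-sided Brownian motion independent of $\zeta$. Given $\zeta$, the suprema of $\zeta W^*(u)-\zeta^2|u|/2$ over the two half-lines are independent standard exponential variables.

*Step 4: Conclusion.* By Steps 1–3, $\hat Q(T_e)-\min_k\hat Q(k)=O_p(1)$, so (A.4) gives $\hat\sigma^2\xrightarrow{p}1$. Every $k\in\mathcal C(c)$ satisfies $\hat Q(k)-\hat Q(T_e)\le c\hat\sigma^2$. Part (ii) therefore follows from Step 1 and (A.5), since $\mathcal C(c)$ is nonempty and $r\to0$ is equivalent to $h=o(T^{1-2\alpha})$.

Letting $M\to\infty$ in (A.11) gives (iii). Since $(1-e^{-c/2})^2\ge1-2e^{-c/2}$, this and the bound following (A.10) give (i).

In (iv), $h/r\to\infty$ and hence $g\to\infty$. If $h$ is bounded, then $r\to0$ and the coverage tends to one. If $h\to\infty$, the window eventually lies within cell $i_0$. Then (A.10) is at most $z_{i_0}^2+o_p(1)$, and $z_{i_0}\Rightarrow N(0,1)$.

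Under the additional conditions, $v(d_e)\asymp h$. Thus $s_T/r$ and $r/s_T$ are both $O_p(1)$, and $s_T\xrightarrow{p}\infty$. By (A.5) and (A.9), uniformly over each window,

$$\mathrm{LR}(k)=\big\{z_{i_0}+\operatorname{sign}(y^*)(k-T_e)/s_T\big\}^2+o_p(1).$$

The remaining claims follow. ∎

**Proof of Corollary 1.** We have $z^2\le2\log(2/\delta)$ and $\hat r_T/r_T\xrightarrow{p}1$. Along subsequences where $\operatorname{dist}(T_e)/r_T\to\infty$, validity follows from Theorem 2(iv). Along subsequences where this ratio is bounded, $c(T_e)=2\log(2/\delta)$ w.p.a.1, and validity follows from Theorem 2(i). Property (ii) holds because $\mathcal C^*$ is a nonempty subset of $\mathcal C(2\log(2/\delta))$. Under the last set of conditions, $r_T\log T=o(h)$. Then $\mathcal C^*=\mathcal C(z^2)$ w.p.a.1, and Theorem 2(iv) applies. ∎

The lower bounds use the Kullback–Leibler divergence, denoted by KL. If the divergence between two sequences of laws stays bounded, no test can separate them with both error probabilities tending to zero. With normal shocks, $\{x_i\}$ is a Markov chain with normal transitions, and KL is the sum of the expected divergences of those transitions. For two normal laws with a bounded variance ratio, the divergence is at most a constant times the sum of the squared standardized difference in means and the squared log variance ratio.

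**Proof of Theorem 3.** We keep the notation above. Let $P_k$ be the law of the data when $T_e=k$, with the other parameters held fixed.

(i) Take $k_0$ on the grid with $k_0/T\to\lambda_e$, and let $0\le\ell\le\max\{1,r\}$. If $g\le1$, we bound the divergence by that of the complete series:

$$\mathrm{KL}(P_{k_0}\|P_{k_0-\ell})\le\frac{(\phi-1)^2}2\sum_{t=k_0-\ell+1}^{k_0}Ey_{t-1}^2\le C\ell T\theta^2=C\ell/r .$$

If $g>1$, then $\ell\le h$ and only one transition differs. It is $N(x,h)$ under $P_{k_0}$ and $N(\phi^\ell x,\phi^{2\ell}v(\ell))$ under $P_{k_0-\ell}$. By (A.2), the variance ratio lies in $[1,\phi^{2\ell}]$. Since $Ex^2\le CT$ and $\theta\ell\to0$,

$$\mathrm{KL}(P_{k_0}\|P_{k_0-\ell})\le C\theta^2\ell^2T/h=C(\ell/r)^2 .$$

If $r\not\to0$, these bounds with $\ell=1$ rule out exact dating. The converse is Theorem 2(ii).

Validity along every admissible sequence implies that $P_k(k\notin\mathcal C)\le\delta+o(1)$ uniformly over $k_0-2\gamma r\le k\le k_0$, where $\gamma\le1/2$. By Pinsker's inequality, $P_{k_0}(k\notin\mathcal C)\le\delta+C\sqrt\gamma+o(1)$ for these $k$, of which there are at least $2\gamma r$. By Markov's inequality, the probability under $P_{k_0}$ that more than half of them are omitted is at most $2\delta+2C\sqrt\gamma+o(1)$. Taking $\gamma$ small proves (i).

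(ii) We average over the true date, in the spirit of Pratt (1961). Take $k_0$ with $k_0/T\to\lambda_e$ and $(k_0\bmod h)/h\to u$. Let $i_0$ be its cell, and put $d_0:=d_{i_0}(k_0)$ and $x:=x_{i_0-1}$. Choose $M_T\to\infty$ so slowly that $M_Tr=o(h)$ and $M_T^2\theta r\to0$. Let $\mathcal K:=\{k:|k-k_0|\le M_Tr\}$.

The laws $P_k$, $k\in\mathcal K$, differ only in the transition over cell $i_0$. Define

$$s:=\frac{\sqrt{v(d_0)}}{\theta|x|},\qquad U:=-\operatorname{sign}(x)\frac{\phi^{-d_0}x_{i_0}-x}{\sqrt{v(d_0)}}.$$

As $v(d_0)\asymp h$, both $s/r$ and $r/s$ are $O_p(1)$. Moreover, $s/s_T\to1$ in $P_k$-probability, uniformly over $\mathcal K$.

Under $P_k$ and given $x$, the variable $U$ is normal. Its mean is $(k-k_0)/s+O_p(M_T^2\theta r)$, and by (A.2) its variance is $1+O(M_T\theta r)$. We may therefore replace this conditional law by $N((k-k_0)/s,1)$, changing $P_k$ by $o(1)$ in total variation uniformly over $\mathcal K$.

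Give $k$ the uniform prior on $\mathcal K$. Its posterior probabilities are proportional to $\Phi'(U-(k-k_0)/s)$. These terms sum to $s(1+o_p(1))$, because $s\xrightarrow{p}\infty$ and, in units of $s$, the distance from $k_0+sU$ to the ends of $\mathcal K$ diverges in probability. Comparison with an integral shows that any $q$ of the terms sum to at most $s\Psi(q/s)+1$, where $\Psi(l):=2\Phi(l/2)-1$.

The posterior probability of $\mathcal C$ is thus at most $\Psi(|\mathcal C|/s)+o_p(1)$. Since $\Psi$ is concave and bounded by one,

$$\Psi(l)\le1-\delta+\Phi'(z)\big(\min\{l,K\}-2z\big).$$

Taking expectations and using validity, the prior average of $E_k\min\{|\mathcal C|/s,K\}$ is at least $2z-o(1)$. Choosing for each $T$ a date in $\mathcal K$ that attains at least this average proves (ii). ∎

**Proof of Theorem 4.** (i) If $\alpha\le\beta$, then $(p+2)h-T_c\le3h=o(D)$. If $\alpha>\beta$, Lemma 1(b) gives $(p+2)h-T_c\le2h(1+o(1))$. In both cases,

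$$L((p+2)h)\ge G(1-2\omega-o(1)).$$

Hence (A.1) applies to $x_{p-2},\dots,x_{p+2}$, and $\hat\theta_b=\theta_b+o_e$. It also gives

$$\log|x_{p+1}/x_{p-1}|=\theta_a\{T_c-(p-1)h\}-\theta_b\{(p+1)h-T_c\}+o_e .$$

Substituting into (4), we obtain for $\vartheta=\hat\theta_b$ that

$$\tau(\vartheta)-T_c=\frac{(\vartheta-\theta_b)\{(p+1)h-T_c\}}{\theta_a+\vartheta}+o_e ,\tag{A.12}$$

which is $o_e$.

(ii) Now $L((p+1)h)\ge G(1-\omega-o(1))$, so (A.12) holds for any $\vartheta=\theta_b(1+o_p(1))$. We have $Nh=o(T)$ and $Nh/D\to\infty$. The cells $p+N+1,\dots,p+2N$ therefore lie in the collapse regime and have $L((i-1)h)\le0$.

On these cells, $\max|x_{i-1}|=O_p(T)$ by Lemma 1(a), while $\phi_b^h$ is exponentially small. Hence $x_i=\eta_i+o_e$, where the $\eta_i$ are i.i.d. with mean zero, variance $(1-\phi_b^{2h})/(1-\phi_b^2)$, and bounded kurtosis. The first $N$ increments $\Delta x_i$ are i.i.d. with mean zero, variance $h$, and bounded kurtosis. It follows that

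$$R=(1-\phi_b^2)\{1+O_p(N^{-1/2})\},\qquad\tilde\theta_b=\theta_b\{1+O_p(N^{-1/2})\}.$$

By (A.12), $\tau(\tilde\theta_b)-T_c=O_p((h^3\log T/T)^{1/2})$. This tends to zero because $h^3/T\asymp T^{2-3(\alpha-\beta)}$.

(iii) In both claims $\alpha>\beta$ and $h\to\infty$. Take a baseline model in which $T_c=t_0$ and $T_r$ lie on the grid.

For the first claim, compare it with the model in which

$$T_c'=t_0+1,\qquad\theta_b'=\frac{h\theta_b+\theta_a}{h-1}=\theta_b\{1+O(1/h)\}.$$

This second sequence is admissible. Only the transitions between $t_0$ and $T_r$ differ. Their variances are $V(\theta_b)$ and $V(\theta_b')$, where $V(\vartheta):=\sum_{j=0}^{h-1}e^{-2\vartheta j}\ge1$. Since

$$\left|\frac{d\log V}{d\log\vartheta}\right|\le\frac{2\vartheta}{e^{2\vartheta}-1}\le1,$$

the variances contribute $O(n/h^2)=O(T/h^3)$ to KL. This is bounded when $\alpha-\beta\le2/3$, because $h\ge D/2$ eventually.

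By the choice of $\theta_b'$, the conditional means in the first of these transitions coincide. In the later ones, they differ by at most $e^{-h\theta_b}|x_{i-1}|$, and $Ex_{i-1}^2\le CT(e^{2(G-h\theta_b)}+1)$ in the baseline model. The means therefore contribute at most

$$CnT\big(e^{2(G-2h\theta_b)}+e^{-2h\theta_b}\big),$$

which tends to zero because $h\theta_b/G\to\omega>1/2$. Hence KL is bounded, and $T_c$ is not exactly datable.

For the second claim, keep $\theta_b$ fixed and let $T_c'=t_0+j$, where $j=\lceil\gamma h\rceil$ and $0<\gamma<1-1/\omega$. Only the transition starting at $t_0$ differs. In the second model, its coefficient is $e^{j\theta_a-(h-j)\theta_b}$ and its variance is

$$\sum_{l=0}^{h-j-1}\phi_b^{2l}+\phi_b^{2(h-j)}\sum_{l=0}^{j-1}\phi_a^{2l}.$$

We have $Ey_{t_0}^2\le CTe^{2G}$, $\theta_a=o(\theta_b)$, and $(1-\gamma)\omega>1$. In both models, the conditional mean therefore has an exponentially small second moment, and the variance is $1/(1-\phi_b^2)+o_e$. Thus $\mathrm{KL}\to0$, although the two dates are at least $\gamma h$ apart. ∎

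**Proof of Theorem 5.** (i) Under either Assumption 3 or (6), Lemma 1(b) shows that w.p.a.1

$$(p-2)h\ge T_e+\gamma T,\qquad(p+2)h\le T_r\le nh$$

for some $\gamma>0$. For $t\ge T_c$, we have $L(t)\ge L(T_r)=G(1-\psi+o(1))$. Hence (A.1) applies to all five observations. As in the proof of Theorem 4(i), $\hat\theta_b=\theta_b+o_e$ and $\hat T_c=T_c$ w.p.a.1. Moreover,

$$\log|x_{p+1}/x_n|=\theta_b\{T_r-(p+1)h\}+o_e ,$$

so (5) equals $T_r+o_e$.

(ii) Compare $T_r=t_1$, a grid point, with $T_r'=t_1+j$, where $j=\lceil h/2\rceil$. Only one transition differs. Given $x=y_{t_1}$, its two laws are

$$N(x,h)\qquad\text{and}\qquad N\Big(\phi_b^jx,\ h-j+\sum_{l=0}^{j-1}\phi_b^{2l}\Big).$$

The second variance lies in $[h/2,h]$. Because $\psi>1$,

$$Ex^2\le CTe^{2L(t_1)}+\frac1{1-\phi_b^2}=O(1/\theta_b).$$

Since $(1-\phi_b^j)^2\le j\theta_b$, the expected squared standardized difference in means is bounded. Hence KL is bounded. An estimator with error $o_p(h)$ along both sequences would separate the two laws, which is impossible. ∎
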